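# Regionalized Assortment Planning with Nested Regions and Individual Item Sizes: An Approximation Scheme for Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract** A retail chain lists some products in all of its stores and others only in a region, a district, or a single store. Corsten, Hopf, Kasper, and Thielen modeled the case of two tiers, unit size products, and given demand. They proved strong NP-hardness, gave a 2-approximation, and proposed sub-regions and individual item sizes for future research.

We treat both extensions together. We assume that profits are additive and nonnegative, that a product has the same size in every store, and that any two regions are disjoint or nested. Store capacities are arbitrary. For this model, we give a randomized efficient polynomial-time approximation scheme (EPTAS) and a deterministic polynomial-time approximation scheme (PTAS). No capacity is exceeded, and the hierarchy may have any depth and any branching.

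The main step is a sampling bound that does not depend on the depth. It allows a dynamic program to represent the small products by a sample of constant size.

We also show that, unless P = NP, no PTAS exists if regions may cross or if sizes may depend on the store.

## 1 Introduction

Listing a product throughout a group of stores has two effects:

- The group earns an additional profit, e.g., from joint procurement or advertising.
- The product occupies space in every store of the group, including stores that have a better use for this space.

In a large chain, this conflict arises at every tier of the organization. The decisions are linked, since a region inherits the products listed above it and passes its own products on to all of its districts. In this paper, we show that, for additive profits, all of these decisions can be made jointly and almost optimally in polynomial time.

### 1.1 Previous Work

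Mandatory assortments with local additions are common in practice [16], and [12] studies chains that use a limited number of different assortments. Our starting point is the assortment planning problem (APP) of Corsten, Hopf, Kasper, and Thielen [8], where unit size items are assigned to one common assortment or to local assortments. They show that the APP is strongly NP-hard and that the better of the all-common and the all-local solution is a 2-approximation. Their conclusion proposes two extensions: profit gains for sub-regions and individual item sizes.

The closest algorithmic work concerns incremental knapsack problems, in which a knapsack grows over time and packed items cannot be removed. Approximation schemes for profits of product form are given in [3, 9]. For arbitrary profits, Faenza, Segev, and Zhang [10] obtain a fraction $1/2-\varepsilon$ of the optimum in polynomial time and a fraction $1-\varepsilon$ in quasi-polynomial time. Their problem corresponds to a single chain of nested regions.

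Multistage knapsack problems [5, 11] also reward items that appear in several knapsacks. There, only consecutive knapsacks are linked, so an instance can be cut into pieces with few knapsacks. In our setting, one decision may affect all stores.

### 1.2 Our Contribution

We study the *hierarchical assortment planning problem* (HAPP), which has nested regions, store-independent item sizes, and individual store capacities. Our main result, Theorem 3, is a randomized algorithm with expected profit at least $(1-\varepsilon)\mathrm{OPT}$ and running time $f(\varepsilon)\cdot|\mathcal I|^{O(1)}$, where $|\mathcal I|$ is the input length. It also yields a deterministic PTAS. We are not aware of an earlier approximation scheme for branching hierarchies with item sizes, even for two tiers. The theorem also covers the problem of [10] and its extension from a time line to an explicitly given scenario tree.

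The main difficulty is the branching. Each branch chooses its own large items, so there are exponentially many ways to leave space for the small items, and they cannot be guessed. We show that one sample of constant size serves all of them at once (Lemma 4). To apply this bound, we first discard most items in a way that is valid for every distribution of the remaining space (Lemma 3).

We use several known ideas. These are profit scaling [15], shifting [14], color coding [2], deleting items to create slack [13], sampling in dense instances [4], and measuring an item against the load packed before it [10]. The proof of Lemma 4 follows the layer-by-layer analysis of Rademacher averages for neural networks [6].

## 2 Formulation of the HAPP as an Integer Program

We are given $m$ stores with capacities $K_k\in\mathbb Z_{\ge0}$, $n$ items with sizes $s_j\in\mathbb Z_{>0}$, and a family $\mathcal R$ of nonempty sets of stores, called *regions*. We obtain the rational *gain* $q_{jR}$ if item $j$ is offered in every store of region $R$. All numbers are encoded in binary.

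**Assumption 1** *The model has the following properties:*

- *Gains are given, nonnegative, and additive.*
- *The size of an item does not depend on the store.*
- *The family $\mathcal R$ is laminar, i.e., any two regions are disjoint or one contains the other.*

By adding regions without gains, we may assume that the whole chain and all single stores are regions. The problem is

$$
(\mathsf{HAPP})\quad
\begin{array}{lll}
\textbf{maximize} & \displaystyle\sum_{j=1}^n\sum_{R\in\mathcal R} q_{jR}\,x_{jR} &\\
\textbf{subject to} & \displaystyle\sum_{j=1}^n s_j\,x_{j\{k\}}\le K_k & \forall k\\
& x_{jR}\le x_{j\{k\}} & \forall j,\ R\in\mathcal R,\ k\in R\\
& x_{jR}\in\{0,1\} & \forall j,\ R\in\mathcal R.
\end{array}
$$

The integer program of [8], with common profits $w_j$ and local profits $v_{jk}$, is a special case. Store $k$ has gains $v_{jk}$, and the whole chain has gains $\max\{0,w_j-\sum_k v_{jk}\}$.

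To obtain the problem of [10], take one store per period and the regions $\{t,\dots,m\}$. The gain of item $j$ in this region is $\bar p_{jt}-\bar p_{j,t+1}$, where $\bar p_{jt}$ is its best insertion profit in period $t$ or later and $\bar p_{j,m+1}=0$. Likewise, any rooted tree with nondecreasing capacities is obtained by attaching one store to each node.

## 3 Computational Complexity of the HAPP

The HAPP is strongly NP-hard by [8, Theorem 2], so it has no fully polynomial approximation scheme unless P = NP. The next theorem shows that the last two parts of Assumption 1 cannot simply be dropped.

**Theorem 2.** *(a) Without laminarity, the problem is APX-hard, even if all sizes and capacities equal 1 and the regions with positive gains form two partitions of the stores.*

*(b) With store-dependent sizes, it is NP-hard to approximate the problem within $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$, even if only the whole chain has positive gains.*

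*Proof.* (a) The maximum independent set problem is APX-hard in cubic graphs [1]. Given a cubic graph $(U,E)$ with independence number $\alpha$, create an item for each vertex and a store for each incident pair $(u,e)$. The stores of vertex $u$ form a region with gain 1 for item $u$. The two stores of edge $e$ form a region with gain 1 for each endpoint of $e$. All other gains are zero.

Given an independent set $U'$, offer the same endpoint in both stores of each edge, choosing the endpoint in $U'$ if there is one. This earns at least $|E|+|U'|$. Conversely, consider any solution, and let $U'$ be the set of vertices whose regions earn a gain. No edge inside $U'$ earns a gain. Deleting one endpoint of each such edge leaves an independent set whose size is at least the profit minus $|E|$. Since $|E|\le6\alpha$, this is an L-reduction.

(b) Given a graph on $n$ vertices, create an item with gain 1 for each vertex and a store of capacity $2n-1$ for each edge. In this store, the two endpoints have size $n$ and all other items have size 1. The feasible common assortments are exactly the independent sets, whose maximum size is NP-hard to approximate within $n^{1-\varepsilon}$ [18]. □

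## 4 Algorithmic Approach

This section proves our main result.

**Theorem 3.** *Under Assumption 1, there are a computable function $f$ and a randomized algorithm that, for every $\varepsilon\in(0,1)$, computes a feasible solution of the HAPP with expected profit at least $(1-\varepsilon)\mathrm{OPT}$ in time $f(\varepsilon)\cdot|\mathcal I|^{O(1)}$. A solution with profit at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $|\mathcal I|^{f(\varepsilon)}$.*

The algorithm assigns a *level* to each region. The level specifies how much space is kept in reserve and which items count as small. It cannot be read off the capacity, since a few large items may fill almost the entire store.

For each level, we compute a base assortment that fits into the reserve (Section 4.2), a shortlist of further small items (Section 4.3), and a sample of the shortlist (Section 4.4). A dynamic program chooses levels, large items, and sample points (Section 4.5). Linear programming then replaces the sample points by actual items (Section 4.6). Section 4.7 shows that the dynamic program has a near-optimal solution.

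### 4.1 Packings on a Tree

The regions form a rooted tree with node set $V$. We write $u\preceq v$ if $u$ equals $v$ or is an ancestor of $v$. The subtree rooted at $v$ is $T_v$, and the parent of $v$ is $v^-$. Objects indexed by the parent of the root are empty or zero. We set $K_v:=\frac12+\min_{k\in v}K_k$. These capacities are nondecreasing from the root to the leaves, and the term $\frac12$ has no effect on integral solutions.

A vector $x\in[0,1]^{n\times V}$ is *nested* if $x_{ju}\le x_{jv}$ whenever $u\preceq v$. Its *load* at $v$ is $s(x_v):=\sum_js_jx_{jv}$, and its *width* is its largest load. For gains $r$, we write $r_v(x_v):=\sum_jr_{jv}x_{jv}$ and $r(x):=\sum_vr_v(x_v)$. Sets are identified with their incidence vectors.

A *packing* is a nested family of item sets $S_v$ with $s(S_v)\le K_v$ for all $v$. Taking $S_v$ to be the set of items offered throughout $v$ shows that the HAPP is the problem of maximizing $q(S)$ over all packings.

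The *restriction* of a nested vector $x$ to $G\subseteq V$ assigns to $v$ the vector $x_u$ of the lowest node $u\in G$ with $u\preceq v$, or zero if there is none. It is nested, is at most $x$, and agrees with $x$ on $G$. If $x$ satisfies nondecreasing load bounds on $G$, then its restriction satisfies them everywhere.

We assume that $1/\varepsilon\ge200$ is an integer and prove a guarantee of $1-O(\varepsilon)$ with an absolute constant. We set $q_{jv}:=0$ if $s_j>K_v$, so that OPT is at least the largest gain. We scale the largest gain to $n|V|/\varepsilon$ and round all gains down, which loses at most $\varepsilon\,\mathrm{OPT}$. From now on, the gains are integers, their sum $\Pi$ is at most $(n|V|)^2/\varepsilon$, and $|V|\le\varepsilon\,\mathrm{OPT}$.

**Lemma 1.** *Let $y$ be nested, and let $t_v>0$ satisfy $s(y_v)+t_v\le K_v$ for all $v$. Suppose that the items that are fractional in $y_v$ have size at most $\theta_v$ and contribute load at most $f_v$, where $\theta_v(f_v+\theta_v)\le\alpha t_v^2$. Then a packing of value at least $(1-\alpha)q(y)$ can be computed deterministically in polynomial time.*

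*Proof.* Draw independent uniform thresholds $\tau_j\in(0,1]$. The sets $Z_v:=\{j:\tau_j\le y_{jv}\}$ are nested. Let $\delta_v:=s(Z_v)-s(y_v)$. Restricting $Z$ to the nodes with $s(Z_v)\le K_v$ gives a packing of value at least

$$\sum_v q_v(Z_v)\,\bigl(1-\delta_v^2/t_v^2\bigr).$$

By independence, $\mathbb E[\delta_v^2\mid j\in Z_v]\le\theta_vf_v+\theta_v^2$. Hence, the sum has expectation at least $(1-\alpha)q(y)$. It is a polynomial of degree three in the indicators of the events $j\in Z_v$, and each $\tau_j$ has at most $|V|+1$ relevant outcomes. The method of conditional expectations therefore applies. □

We use the following constants, which depend only on $\varepsilon$. Let $\Gamma:=4/\varepsilon^3$ and $\Delta:=\Gamma^{1/\varepsilon}$, let $D$ be the least integer with $32\Delta(1+\varepsilon)^{-D}\le\varepsilon$, and set

$$\gamma:=\frac{\varepsilon}{2D\Delta},\qquad \nu:=\gamma^{-4},\qquad \kappa:=\varepsilon\Delta^2,\qquad \eta:=\frac{\gamma}{\Delta^2}.$$

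### 4.2 Levels and Base Assortments

Fix a *shift* $\zeta\in\{0,\dots,1/\varepsilon-1\}$. The algorithm tries all shifts. Define

$$g_a:=\frac{\Delta^a}{2\Gamma^{\zeta}},\qquad V_a:=\{v:K_v\ge g_a\},\qquad J_a:=\{j:s_j\le g_{a-1}\}.$$

The items in $J_a$ are *small at level $a$*, and the others are *large*. Each $V_a$ is closed under taking descendants. Moreover, $V_0=V$ and $J_0=\emptyset$. Let $\operatorname{top}(v)$ be the largest $a$ with $v\in V_a$. The *levels* are $0,\dots,\max_v\operatorname{top}(v)$, and there are polynomially many of them. For larger $a$, the objects defined below are zero.

Let $Y^0:=0$ and $\mu_0:=0$. For $a\ge1$, let $\bar Y^{a-1}$ agree with $Y^{a-1}$ on $V_a$ and vanish elsewhere. Let $Y^a$ maximize $q(y)$ over all nested $y\ge\bar Y^{a-1}$ of width at most $g_a/8$ that vanish outside $J_a\times V_a$. This is a linear program. Earlier solutions enter only its right-hand side, so the encoding lengths of basic solutions remain polynomial. Set

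$$\mu_a:=q(Y^a)-q(\bar Y^{a-1}),\qquad B^a_v:=\{j:Y^a_{jv}\ge\tfrac12\}.$$

The *base assortment* $B^a$ is nested and has width at most $g_a/4$. We have $B^a_v\subseteq B^{a+1}_v$ for $v\in V_{a+1}$. The *residual gains* are $q^a_{jv}:=q_{jv}$ if $v\in V_a$ and $j\in J_a\setminus B^a_v$, and $q^a_{jv}:=0$ otherwise.

**Lemma 2.** *(a) We have $\sum_a\mu_a\le2\,\mathrm{OPT}$ and $\sum_vq_v(B_v^{\operatorname{top}(v)})\le4\,\mathrm{OPT}$.*

*(b) Every nested $x$ of width at most $t$ satisfies $q^a(x)\le32\,t\,\mu_a/g_a$.*

*Proof.* (a) The vector $y$ with $y_v:=Y_v^{\operatorname{top}(v)}$ is nested, and $q(y)=\sum_a\mu_a$ by telescoping. At node $v$, its load and the sizes of its items are at most $K_v/8$. Lemma 1 with $t_v=K_v/2$ and $\alpha=1/8$ gives $q(y)\le2\,\mathrm{OPT}$. The second claim follows from $B_v^{\operatorname{top}(v)}\le2y_v$.

(b) Since $q^0=0$, let $a\ge1$. We may assume that $x$ vanishes outside $J_a\times V_a$. After scaling down $x$ and $t$, we may also assume that $\theta:=16t/g_a\le1$. Let

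$$y':=(1-\theta)Y^a+\theta\bar Y^{a-1},\qquad y'':=\min\{1,y'+x\}.$$

The width of $y''$ is at most $(1-\theta)g_a/8+\theta g_{a-1}/8+\theta g_a/16\le g_a/8$. Thus, $y''$ is feasible for the program defining $Y^a$. Outside $B^a$, we have $y'<\frac12$ and hence $y''-y'\ge x/2$. Therefore,

$$q(Y^a)\ge q(y'')\ge q(Y^a)-\theta\mu_a+q^a(x)/2.\qquad\square$$

On $V_{a+1}$, level $a$ will only use items from the next base assortment. We set $r^a_{jv}:=q^a_{jv}$ if $v\notin V_{a+1}$ or $j\in B^{a+1}_v$, and $r^a_{jv}:=0$ otherwise. Let $M_a$ be the sum of all gains $r^a_{jv}$ with $v\in V_{a+1}$. These gains belong to items in $B_v^{a+1}\setminus B_v^a$. The definitions and Lemma 2(a) give

$$r^a\le q^a\le r^a+q^{a+1}\qquad\text{and}\qquad\sum_aM_a\le4\,\mathrm{OPT}.\tag{1}$$

### 4.3 Shortlists of Small Items

A sample of constant size is useful only if the relevant items have bounded total size on every path. Let

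$$W_a:=\varepsilon g_a/\gamma=2Dg_{a+1}.$$

The next lemma provides a *shortlist* of this width. A solution can be moved into the shortlist without increasing any load.

**Lemma 3.** *For each level $a$, one can compute in polynomial time a nested family $N^a$ of subsets of $J_a$ of width at most $W_a$ with the following property. For every nested $x$ of width at most $\varepsilon g_{a+1}$, there is a nested $\tilde x\le N^a$ with*

$$s(\tilde x_v)\le s(x_v)\ \ \forall v,\qquad \tilde x_{jv}\le x_{jv}+\varepsilon\ \ \forall j,v,\qquad r^a(\tilde x)\ge(1-3\varepsilon)r^a(x)-\varepsilon\mu_a.$$

*Proof.* Write $r:=r^a$, $\beta:=g_{a+1}$, and $p_{jv}:=\sum_{u\in T_v}r_{ju}$. The *increments* of a nested vector $y$ are $\partial y_{jv}:=y_{jv}-y_{jv^-}$, and $r(y)=\sum_{j,v}p_{jv}\,\partial y_{jv}$.

*Marking.* We mark pairs $(j,v)$, processing the nodes from the leaves to the root. Let $F_v$ be the maximum of $r(y)$ over all nested $y$ of width at most $\beta$ that vanish outside $T_v$ and have positive increments only on marked pairs. At node $v$, we scan the items by nonincreasing density $p_{jv}/s_j$. We mark $(j,v)$ as long as the density exceeds $(1+2\varepsilon)F_v/\beta$, and we recompute $F_v$ after each mark. Only items of $J_a$ are marked.

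In the end, $F_v$ is at least the sum of $F_u$ over the children $u$ of $v$, and

$$\frac{p_{jv}}{s_j}\le(1+2\varepsilon)\frac{F_v}\beta\ \text{ for unmarked pairs},\qquad \frac{p_{jv}}{s_j}\ge(1+\varepsilon)\frac{F_v}\beta\ \text{ for marked pairs}.\tag{2}$$

To see the second inequality, let $j$ be the last item marked at $v$, and let $d$ be its density. This mark raised $F_v$ by at most $p_{jv}=ds_j\le d\varepsilon\beta/2$. Hence, $F_v\le d\beta\bigl(\frac1{1+2\varepsilon}+\frac\varepsilon2\bigr)\le\frac{d\beta}{1+\varepsilon}$.

The items marked at a single node $v$ have total size less than $\beta$. Otherwise, filling width $\beta$ with them would give value at least $(1+\varepsilon)F_v>F_v$.

*Truncation.* Call $u\in T_v$ a *stop* of $v$ if $u$ is a topmost node such that the set of items marked on the path from $v$ to $u$ has size at least $\beta$. This size is then less than $2\beta$.

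Construct $y$ top-down in $T_v$ by adding marked items until the load reaches $\beta$, the last one fractionally. Its load equals $\beta$ at each stop. By (2) and the superadditivity of $F$,

$$F_v\ge r(y)\ge(1+\varepsilon)\sum_{w\in T_v}\frac{s(\partial y_w)}{\beta}F_w\ge(1+\varepsilon)\sum_{u\text{ stop of }v}F_u.$$

Let $R_0$ consist of the root, and let $R_{i+1}$ consist of the children of the stops of the nodes in $R_i$. Lemma 2(b) gives $F_{\rm root}\le32\Delta\mu_a$, so

$$\sum_{v\in R_D}F_v\le(1+\varepsilon)^{-D}\,32\Delta\mu_a\le\varepsilon\mu_a.\tag{3}$$

Let $G$ be the set of nodes outside the subtrees rooted in $R_D$. Let $N^a_v$ consist of the items marked at nodes $u\in G$ with $u\preceq v$. A path from the root within $G$ splits into at most $D$ segments, each with marked size less than $2\beta$. Thus, $N^a$ has width at most $W_a$.

*Replacement.* Given $x$, let $x^\circ$ be the nested vector that keeps only the increments of $x$ on marked pairs. Let $\ell_v$ be the total size of the removed increments at $v$, and let $y^v$ attain $F_v$. Set

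$$x':=(1-\varepsilon)\Bigl(x^\circ+\sum_v\frac{\ell_v}{\beta}\,y^v\Bigr).$$

On every path, the coefficients $\ell_v/\beta$ sum to at most $\varepsilon$. Hence, $x'\le1$ and $x'\le x+\varepsilon$. Also, $s(x'_u)\le s(x_u^\circ)+\sum_{v\preceq u}\ell_v=s(x_u)$. By (2),

$$r(x')\ge\frac{1-\varepsilon}{1+2\varepsilon}\,r(x)\ge(1-3\varepsilon)r(x).$$

Let $\tilde x$ be the restriction of $x'$ to $G$. All increments of $x'$ lie on marked pairs, so $\tilde x\le N^a$. For $v\in R_D$, the part of $x'-\tilde x$ in $T_v$ is feasible for $F_v$. By (3), the restriction loses at most $\varepsilon\mu_a$. □

### 4.4 Sampling at Arbitrary Depth

For each level $a$, we lay out the shortlist in $[0,1)$, proceeding from the root to the leaves. When item $j$ enters $N^a_v$, it receives the next free half-open interval of length $s_j/W_a$, and it keeps this interval throughout $T_v$. Different branches may use the same position for different items.

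Let $d^a_v(\omega):=W_ar^a_{jv}/s_j$ if $\omega$ lies in the interval of item $j$ at $v$, and let $d_v^a(\omega):=0$ if $\omega$ is unoccupied. Then

$$Q^a_v:=r^a_v(N^a_v)=\int_0^1d^a_v(\omega)\,d\omega,\qquad \sum_vQ^a_v\le32\,\varepsilon\mu_a/\gamma,\tag{4}$$

where the inequality is Lemma 2(b).

We draw $\omega_1,\dots,\omega_\nu$ independently and uniformly from $[0,1)$. A set $A\subseteq[\nu]:=\{1,\dots,\nu\}$ represents a part of the shortlist of size $W_a|A|/\nu$. We estimate its gain at $v$ by

$$e^a_v(A):=Q^a_v-\frac1\nu\sum_{i\notin A}d^a_v(\omega_i).$$

The dynamic program chooses these sets after seeing the sample, so it could exploit sampling errors in every branch. The next lemma shows that the total effect is small.

We use two standard facts [17, Lemmas 26.2 and 26.9]. Let $\xi_1,\dots,\xi_\nu$ be independent uniform signs. The *symmetrization inequality* states that, for a bounded class of functions $\psi$,

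$$\mathbb E\sup_\psi\Bigl(\frac1\nu\sum_i\psi(\omega_i)-\int_0^1\psi\Bigr)\le\frac2\nu\,\mathbb E\sup_\psi\sum_i\xi_i\psi(\omega_i).$$

The *contraction principle* of Ledoux and Talagrand states that, for a bounded set $Z\subseteq\mathbb R^\nu$ and 1-Lipschitz functions $\varphi_i:\mathbb R\to\mathbb R$,

$$\mathbb E\sup_{z\in Z}\sum_i\xi_i\varphi_i(z_i)\le\mathbb E\sup_{z\in Z}\sum_i\xi_iz_i.$$

**Lemma 4.** *For each level $a$, there is a function $\mathrm{Err}_a$ of the sample with $\mathbb E[\mathrm{Err}_a]\le32\varepsilon\mu_a$ and the following property. For every sample and every nested family of sets $A_v\subseteq[\nu]$, there is a nested $x\le N^a$ with*

$$s(x_v)\le W_a|A_v|/\nu+\varepsilon g_a\ \ \forall v,\qquad r^a(x)\ge\sum_ve^a_v(A_v)-\mathrm{Err}_a.$$

*Proof.* We omit the index $a$. For prices $\lambda\in\Lambda:=\prod_v[0,Q_v/\gamma]$, define

$$\psi_v(\omega,\lambda):=\max\Bigl\{0,\ \lambda_v-d_v(\omega)+\sum_{u\text{ child of }v}\psi_u(\omega,\lambda)\Bigr\}.$$

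By induction, $\psi:=\psi_{\rm root}$ is the maximum of $\sum_{v\in U}(\lambda_v-d_v(\omega))$ over all sets $U\subseteq V$ that are closed under taking ancestors. Let

$$\mathrm{Err}:=\sup_{\lambda\in\Lambda}\Bigl(\frac1\nu\sum_i\psi(\omega_i,\lambda)-\int_0^1\psi(\omega,\lambda)\,d\omega\Bigr).$$

*Bounding the error.* Fix the sample, and set $\mathrm{Rad}_v:=\mathbb E_\xi\sup_\lambda\sum_i\xi_i\psi_v(\omega_i,\lambda)$. Apply the contraction principle with $\varphi_i(z)=\max\{0,z-d_v(\omega_i)\}$, and then bound the supremum of a sum by the sum of the suprema. This gives

$$\mathrm{Rad}_v\le\frac{Q_v}\gamma\,\mathbb E\max\Bigl\{0,\sum_i\xi_i\Bigr\}+\sum_{u\text{ child of }v}\mathrm{Rad}_u\le\frac{Q_v\sqrt\nu}{2\gamma}+\sum_{u\text{ child of }v}\mathrm{Rad}_u.$$

No factor is lost in this step, and each node occurs exactly once when the recursion is unrolled. By symmetrization and (4),

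$$\mathbb E[\mathrm{Err}]\le\frac{\sum_vQ_v}{\gamma\sqrt\nu}=\gamma\sum_vQ_v\le32\varepsilon\mu.$$

*Constructing $x$.* Let $c_v:=|A_v|/\nu$. For nested $x\le N$, consider

$$\mathcal L(x,\lambda):=\sum_v\bigl(r_v(x_v)-\lambda_v(s(x_v)/W-c_v)\bigr).$$

Fix $\lambda$, and choose sets $U(\omega)$ that attain $\psi(\omega,\lambda)$ and are piecewise constant in $\omega$. For $j\in N_v$, let $x_{jv}$ be the fraction of the interval of $j$ on which $v\notin U(\omega)$, and let $x_{jv}:=0$ for $j\notin N_v$. This vector is nested, and

$$
\begin{aligned}
\mathcal L(x,\lambda)&\ge\sum_v\bigl(Q_v-\lambda_v(1-c_v)\bigr)+\int_0^1\psi(\omega,\lambda)\,d\omega\\
&\ge\sum_v\bigl(Q_v-\lambda_v(1-c_v)\bigr)+\frac1\nu\sum_i\psi(\omega_i,\lambda)-\mathrm{Err}\\
&\ge\sum_ve_v(A_v)-\mathrm{Err}.
\end{aligned}
$$

The last step bounds $\psi(\omega_i,\lambda)$ from below by using the set $U=\{v:i\notin A_v\}$.

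By the minimax theorem, a single nested $x\le N$ satisfies this bound for all $\lambda\in\Lambda$. Minimizing over $\lambda$ gives

$$\sum_v\Bigl(r_v(x_v)-\frac{Q_v}{\gamma}\max\{0,\,s(x_v)/W-c_v\}\Bigr)\ge\sum_ve_v(A_v)-\mathrm{Err}.$$

Since $r_v(x_v)\le Q_v$, nodes with $s(x_v)/W>c_v+\gamma$ contribute at most zero to the left-hand side. We restrict $x$ to the other nodes. As $c_v$ is nondecreasing and $\gamma W=\varepsilon g$, the restriction has both required properties. □

Such a vector $x$ can be computed by maximizing $r^a(x)$ subject to the stated linear constraints.

### 4.5 Dynamic Program

Storing all large items of a node in the state would put a function of $\varepsilon$ into the exponent of the running time. To avoid this, we divide their gains into two parts.

A pair $(j,v)$ is *shared* if $j\in B_v^{\operatorname{top}(v)}$, or if $j\in N^a_v$ and $r^a_{jv}>0$ for some $a$. These pairs include all gains that a base assortment or a shortlist can collect. By Lemma 2(a) and (4), their total gain is at most

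$$(4+64\varepsilon/\gamma)\,\mathrm{OPT}\le\mathrm{OPT}/\gamma.\tag{5}$$

The *class* of item $j$ is the integer $c$ with $g_{c-1}<s_j\le g_c$. Thus, $j$ is large exactly at the levels $a\le c$. The item is *bulky* at $v$ if $c\ge\operatorname{top}(v)-1$, and it is then also bulky at all ancestors of $v$. A pair $(j,v)$ is *private* if it is not shared and $j$ is bulky at $v$.

Let $q^{\rm sh}$ and $q^{\rm pr}$ keep only the gains of shared and private pairs, respectively, and let

$$P^{\rm sh}_{jv}:=\sum_{u\in T_v}q^{\rm sh}_{ju},\qquad P^{\rm pr}_{jv}:=\sum_{u\in T_v}q^{\rm pr}_{ju}.$$

Private gains are credited for the whole subtree when an item is packed. To prevent double counting, we color the items at random with $\Delta^2$ colors so that any two items receive the same color with probability at most $\Delta^{-2}$. A family of $O((n+\Delta^2)^2)$ colorings suffices for this [7]. The *label* of an item consists of its class and its color.

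Shared gains are credited node by node, but only for a few items. Number the items by nondecreasing size. Item $j\notin J_a$ is a *candidate* for $(v,a)$ if

$$P^{\rm sh}_{jv}>\eta\sum_{i\le j,\ i\notin J_a}P^{\rm sh}_{iv}.\tag{6}$$

The sum in (6) is at least 1 at the first candidate and grows by a factor of more than $1/(1-\eta)$ at each further one. Hence, there are at most $1+\eta^{-1}\ln\Pi$ candidates.

A *plan* assigns to each node $v$ a level $a_v$, a set $A_v\subseteq[\nu]$, a set $E_v$ of newly packed items, and a set $C_v$ of tracked items. With $z_v:=W_{a_v}|A_v|/\nu$ and $h_v:=\sum_{u\preceq v}s(E_u)$, it must satisfy the following conditions:

- **(P1)** If $u\preceq v$, then $a_u\le a_v$. If also $a_u=a_v$, then $A_u\subseteq A_v$.
- **(P2)** For $a=a_v$, we have $v\in V_a$, $z_v\le2\varepsilon g_{a+1}$, and $h_v+z_v+g_a/2\le K_v$.
- **(P3)** The set $C_v\subseteq C_{v^-}\cup E_v$ consists of at most $\kappa$ candidates for $(v,a_v)$.
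- **(P4)** On each root-leaf path, the pairs $(j,u)$ with $j\in E_u$ and $j$ bulky at $u$ have distinct labels.

The *value* of the plan is $\sum_v(\mathrm{large}_v+\mathrm{small}_v)$, where

$$\mathrm{large}_v:=P^{\rm pr}_v(E_v)+q^{\rm sh}_v(C_v),\qquad \mathrm{small}_v:=q_v(B_v^{a_v})+e_v^{a_v}(A_v)+\sum_{b>a_v}e^b_v(\emptyset).$$

Each term $e_v^b(\emptyset)$ has expectation zero. These terms allow us to apply Lemma 4 to the whole tree, wherever the plan changes levels.

**Lemma 5.** *If some plan has nonnegative value, then a plan whose value is within $|V|$ of the maximum can be computed in time $f(\varepsilon)\cdot|\mathcal I|^{O(1)}$.*

*Proof.* Since $e^b_v\le Q^b_v$, the positive terms of any plan sum to at most some $\Pi'$ that is polynomial in $|\mathcal I|$ and $1/\varepsilon$. Choices with $\mathrm{small}_v<-\Pi'$ occur only in plans of negative value, so we discard them. We round the remaining terms $\mathrm{small}_v$ down, which loses at most $|V|$. All partial values are now integers in a polynomial range.

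The *state* of $v$ is $\sigma=(a_v,A_v,C_v,L_v)$, where $L_v$ contains the labels of the items in $\bigcup_{u\preceq v}E_u$ that are bulky at $v$. Condition (P4) says that the bulky items in $E_v$ have distinct labels outside $L_{v^-}$.

We only consider items that fit at $v$. Their class is at most $\operatorname{top}(v)+1$, so $L_v$ is a subset of a fixed set of $3\Delta^2$ labels. The number of choices for $C_v$ is at most

$$(2+\eta^{-1}\ln\Pi)^\kappa\le(2/\eta)^\kappa\,\kappa!\cdot3\Pi.$$

Thus, there are $f(\varepsilon)\cdot|\mathcal I|^{O(1)}$ states.

Let $\Phi_v(\sigma',\pi)$ be the largest inherited load $h_{v^-}$ for which the plan can be completed in $T_v$ with rounded value $\pi$, given the parent state $\sigma'$. We allow negative loads and use $-\infty$ if no completion exists. Then

$$\Phi_v(\sigma',\pi)=\max\Bigl(\min\Bigl\{K_v-z_v-g_{a_v}/2,\ \min_{u\text{ child of }v}\Phi_u(\sigma,\pi_u)\Bigr\}-s(E_v)\Bigr).$$

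The maximum ranges over all $\sigma$, $E_v$, and $(\pi_u)$ that are consistent with $\sigma'$ and have total value $\pi$.

The values $\pi_u$ are combined one child at a time. For given $\sigma'$, $\sigma$, and $P_v^{\rm pr}(E_v)$, we find a smallest set $E_v$ by scanning the items once. The scan stores the least size for each combination of private gain and label set, and it forces the items of $C_v\setminus C_{v^-}$ into $E_v$.

Finally, we take the largest $\pi$ with $\Phi_{\rm root}((0,\emptyset,\emptyset,\emptyset),\pi)\ge0$. □

### 4.6 From Plans to Packings

**Lemma 6.** *From a plan of value $\pi$, one can compute in polynomial time a packing of value at least*

$$(1-192\varepsilon)\Bigl(\pi-\sum_a\mathrm{Err}_a-64\varepsilon\,\mathrm{OPT}\Bigr).$$

*Proof.* For each level $b$, let $A^b_v$ be $\emptyset$ if $a_v<b$, $A_v$ if $a_v=b$, and $[\nu]$ if $a_v>b$. This family is nested by (P1). Let $x^b$ be the vector given by Lemma 4.

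At nodes with $a_v>b$, we have $r^b_v(x^b_v)\le Q^b_v=e^b_v(A^b_v)$. The restriction of $x^b$ to the nodes with $a_v<b$ has width at most $\varepsilon g_b$. By Lemma 2(b), these nodes contribute at most $32\varepsilon\mu_b$ to $r^b(x^b)$. Hence,

$$\sum_{v:\,a_v=b}r^b_v(x^b_v)\ge\sum_{v:\,a_v\le b}e^b_v(A^b_v)-\mathrm{Err}_b-32\varepsilon\mu_b.\tag{7}$$

Let $y_v$ be the coordinatewise maximum of $B^{a_v}_v$ and of all $E_u$ and $x^{a_u}_u$ with $u\preceq v$. The vector $y$ is nested, and

$$q(y)\ge\sum_v\Bigl(P^{\rm pr}_v(E_v)+q^{\rm sh}_v(C_v)+q_v(B^{a_v}_v)+r_v^{a_v}(x_v^{a_v})\Bigr).$$

Indeed, (P4) ensures that no private pair is counted twice. The other three terms count only shared pairs at $v$. Their items lie outside $J_{a_v}$, in $B_v^{a_v}$, and in $J_{a_v}\setminus B_v^{a_v}$, respectively, and these sets are disjoint. Summing (7) over $b$ now gives

$$q(y)\ge\pi-\sum_b\mathrm{Err}_b-64\varepsilon\,\mathrm{OPT}.$$

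Consider a node $v$ of level $a$. For each level on the path to $v$, only the last node of this level matters in the maximum of the vectors $x_u^{a_u}$. Together, these vectors therefore contribute load at most

$$z_v+\varepsilon g_a+\sum_{b<a}(2\varepsilon g_{b+1}+\varepsilon g_b)\le z_v+4\varepsilon g_a=:f_v.$$

By (P2), $s(y_v)\le h_v+g_a/4+f_v\le K_v-g_a/8$. Fractional items have size at most $\theta_v:=g_{a-1}$, and

$$\theta_v(f_v+\theta_v)\le3\varepsilon g_{a-1}g_{a+1}=192\varepsilon\,(g_a/8)^2.$$

Lemma 1 completes the proof. □

### 4.7 Existence of a Good Plan

We first create the reserves in a near-optimal packing.

**Lemma 7.** *For some shift $\zeta$, there are a packing $S$ with $q(S)\ge(1-3\varepsilon)\mathrm{OPT}$ and nondecreasing levels $a_v$ such that, for every $v$ and $a=a_v$,*

$$s(S_v)+g_a\le K_v,\qquad |S_v\setminus J_a|\le\kappa,\qquad s(S_v\cap J_b)\le\varepsilon g_b\ \ \forall b>a.$$

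*Proof.* Let $S^*$ be an optimal packing. Let $\rho_v$ be the least $\rho\ge\frac12$ with

$$\sum_{j\in S^*_v}\min\{s_j,\rho\}\le\varepsilon\Gamma\rho.\tag{8}$$

After division by $\rho$, the left-hand side is continuous and nonincreasing. Thus, (8) holds for all $\rho\ge\rho_v$, with equality at $\rho_v$ if $\rho_v>\frac12$. Since $S^*$ is nested, $\rho_v$ is nondecreasing along paths.

Obtain $S$ by deleting each item from all sets with probability $\varepsilon$, independently. We claim that $s(S_v)+\rho_v\le K_v$ with probability at least $1-\varepsilon$. For $\rho_v=\frac12$, this always holds by integrality. Otherwise, the sum of $\min\{s_j,\rho_v\}$ over the deleted items of $S_v^*$ has mean $4\rho_v/\varepsilon$ and variance at most $4\rho_v^2/\varepsilon$. By Chebyshev's inequality, it is less than $\rho_v$ with probability at most $\varepsilon$.

Choose $\zeta$ uniformly at random, and define $a_v$ by $g_{a_v}\le\rho_v<g_{a_v+1}$. The intervals $(\Gamma^{i-1}/2,\Gamma^i/2)$ are disjoint, so $\rho_v>g_{a_v+1}/\Gamma$ holds for at most one shift.

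Call $v$ *good* if $s(S_v)+\rho_v\le K_v$ and $\rho_v\le g_{a_v+1}/\Gamma$. Each pair $(j,v)$ of $S^*$ survives at a good node with probability at least $1-3\varepsilon$. Fix an outcome in which $S$ earns at least $(1-3\varepsilon)\mathrm{OPT}$ at good nodes.

Let $v$ be good with level $a$. The first inequality of the lemma holds since $g_a\le\rho_v$. For $b>a$, we apply (8) with $\rho=g_b/\Gamma\ge\max\{\rho_v,g_{b-1}\}$ and obtain the third. For $b=a+1$, each large item contributes at least $g_{a-1}$ to (8), so there are at most $\varepsilon g_{a+1}/g_{a-1}=\kappa$ large items.

Finally, restrict $S$ to the good nodes. Each other node takes the level of its lowest good ancestor, or level 0 if it has none. This preserves all three inequalities. □

**Lemma 8.** *For the shift of Lemma 7, the expected maximum value of a plan is at least $(1-O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Take $S$ and the levels $a_v$ from Lemma 7, and let $H_v:=\bigcup_{u\preceq v}(S_u\setminus J_{a_u})\subseteq S_v$. For $a=a_v$, we have $H_v\setminus J_a=S_v\setminus J_a$. Any item of $H_v\cap J_a$ lies in $S_u$, where $u$ is the last ancestor of lower level. Thus, $s(H_v\cap J_a)\le\varepsilon g_a$, and

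$$s(H_v)+s(S_v\cap J_a)+(1-\varepsilon)g_a\le K_v.\tag{9}$$

*Small items.* Let $x^a$ be the restriction of $(S_v\cap J_a)_{v\in V}$ to the nodes of level $a$. Its width is at most $\varepsilon g_{a+1}$, so $q^{a+1}(x^a)\le32\varepsilon\mu_{a+1}$. By (1),

$$\sum_vq_v(S_v\cap J_{a_v})\le\sum_v\bigl(q_v(B_v^{a_v})+r_v^{a_v}(x_v^{a_v})\bigr)+64\varepsilon\,\mathrm{OPT}.\tag{10}$$

Let $\tilde x^a$ be the vector that Lemma 3 provides for $x^a$. Both vectors vanish at nodes of lower level. Nodes of higher level lie in $V_{a+1}$. With respect to $r^a$, the vector $x^a$ earns at most $M_a$ there, and $\tilde x^a$ earns at most $\varepsilon M_a$ more than $x^a$. It follows that

$$\sum_{v:\,a_v=a}r^a_v(\tilde x^a_v)\ge(1-3\varepsilon)\sum_{v:\,a_v=a}r^a_v(x^a_v)-4\varepsilon M_a-\varepsilon\mu_a.\tag{11}$$

For a node $v$ of level $a$, let $X_v\subseteq[0,1)$ consist of the initial $\tilde x^a_{jv}$-fraction of the interval of each item $j\in N^a_v$. Its length is $|X_v|=s(\tilde x_v^a)/W_a$. The sets $A'_v:=\{i:\omega_i\in X_v\}$ satisfy (P1), and $\mathbb E[e^a_v(A'_v)]=r^a_v(\tilde x^a_v)$.

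We say that $v$ *overflows* if $|A'_v|/\nu>|X_v|+\gamma$. Let $A_v:=A'_u$ for the lowest node $u\preceq v$ of level $a$ that does not overflow, and let $A_v:=\emptyset$ if there is none. Then (P1) still holds, and

$$z_v\le s(S_v\cap J_a)+\varepsilon g_a\le2\varepsilon g_{a+1}.$$

By (9), condition (P2) holds whenever $h_v\le s(H_v)$.

Replacing $A'_v$ by $A_v$ lowers $e^a_v$ only if $v$ overflows, and then by at most $\frac1\nu\sum_{i\in A'_v}d^a_v(\omega_i)$. Given any single $\omega_i$, an overflow requires the number of other points in $X_v$ to exceed its mean by $\nu\gamma/2$. By Chebyshev's inequality, this has probability at most $1/(\nu\gamma^2)\le\varepsilon$. Hence, $\mathbb E[e^a_v(A_v)]\ge(1-\varepsilon)r^a_v(\tilde x^a_v)$.

We combine this with $\mathbb E[e^b_v(\emptyset)]=0$, (10), (11), and the bounds on $\sum_aM_a$ and $\sum_a\mu_a$. This gives

$$\mathbb E\sum_v\mathrm{small}_v\ge\sum_vq_v(S_v\cap J_{a_v})-O(\varepsilon)\,\mathrm{OPT}.\tag{12}$$

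*Large items.* Let $E_v:=H_v\setminus H_{v^-}$, so that $h_v=s(H_v)$. Let $C_v$ consist of the candidates for $(v,a_v)$ in $C_{v^-}\cup E_v$. Then $C_v\subseteq S_v\setminus J_{a_v}$, so (P3) holds. We use the following fact:

$(*)$ For each $c$ and each root-leaf path, the sets $H_u$ with $a_u\le c$ on this path together contain at most $\kappa$ items of class at least $c$.

Indeed, all these items lie in $S_u\setminus J_{a_u}$ for the last such node $u$. Items of class $c$ enter $H$ only at levels at most $c$. Thus, each $H_v$ contains at most $\kappa$ items of each class.

The sum $\sum_v\mathrm{large}_v$ counts the gain of every pair $(j,w)$ with $j\in H_w\setminus J_{a_w}$, with two exceptions.

First, the pair may be neither shared nor private. If $j$ has class $c$, then $\operatorname{top}(w)\ge c+2$ and $q_{jw}=q^{c+2}_{jw}$. The items of class $c$ in $H$ form a nested family of width at most $\kappa g_c=\varepsilon g_{c+2}$. By Lemma 2, all such pairs have total gain at most $\sum_c32\varepsilon\mu_{c+2}\le64\varepsilon\,\mathrm{OPT}$.

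Second, the pair may be shared with $j\notin C_w$. Let $u\preceq w$ be the first node with $j\in H_u\setminus C_u$, and call $(j,u)$ a *drop*. Item $j$ is large at level $a_u$ but is not a candidate for $(u,a_u)$. By (6), the total gain lost in this way is at most

$$\sum_{\text{drops }(j,u)}P^{\rm sh}_{ju}\le\eta\sum_{\text{drops }(j,u)}\ \sum_{i\le j,\ i\notin J_{a_u}}\ \sum_{w\in T_u}q^{\rm sh}_{iw}.$$

Fix a pair $(i,w)$, and let $c$ be the class of $i$. This pair occurs on the right only for drops $(j,u)$ where $u\preceq w$, $a_u\le c$, and $j$ has class at least $c$. Each item is dropped at most once on a path, so $(*)$ allows at most $\kappa$ such drops. By (5), the loss is at most $\eta\kappa\,\mathrm{OPT}/\gamma=\varepsilon\,\mathrm{OPT}$.

It remains to enforce (P4). Whenever $j\in E_v$ has the same label as another item of $H_v$, we remove $j$ from $E_v$ and from all sets $C_w$ with $w\in T_v$. This establishes (P4) and preserves (P1)–(P3). Each removal has probability at most $\kappa/\Delta^2=\varepsilon$. Therefore,

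$$\mathbb E\sum_v\mathrm{large}_v\ge\sum_vq_v(S_v\setminus J_{a_v})-O(\varepsilon)\,\mathrm{OPT}.$$

Adding (12) and using $q(S)\ge(1-3\varepsilon)\mathrm{OPT}$ proves the lemma. □

### 4.8 The Approximation Scheme

**Algorithm 1** Approximation scheme for the HAPP

1. Scale and round the gains. Draw the points $\omega_1,\dots,\omega_\nu$ and the coloring.
2. For each shift $\zeta$, compute the base assortments and the shortlists of all levels.
3. For each shift, run the dynamic program of Lemma 5. If it finds a plan, convert the plan into a packing by Lemma 6.
4. Return the best packing found, or the empty packing if none was found.

*Proof of Theorem 3.* The output is always feasible, and the running time is $f(\varepsilon)\cdot|\mathcal I|^{O(1)}$. Let $\pi^*$ be the maximum value of a plan for the shift of Lemma 7. By Lemmas 5 and 6, the output has value at least

$$(1-192\varepsilon)\Bigl(\max\{\pi^*,0\}-|V|-\sum_a\mathrm{Err}_a-64\varepsilon\,\mathrm{OPT}\Bigr).$$

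For $\pi^*<0$, this bound is trivial, since the choice $\lambda=0$ shows that $\mathrm{Err}_a\ge0$.

We have $|V|\le\varepsilon\,\mathrm{OPT}$, and Lemmas 2 and 4 give $\mathbb E\sum_a\mathrm{Err}_a\le64\varepsilon\,\mathrm{OPT}$. By Lemma 8, the expected value of the output is at least $(1-O(\varepsilon))\mathrm{OPT}$. Dividing $\varepsilon$ by an absolute constant gives the first claim.

The endpoints of all item intervals divide $[0,1)$ into polynomially many cells, and the algorithm depends on $\omega_i$ only through its cell. We can therefore enumerate all $\nu$-tuples of cells and all colorings of the family in time $|\mathcal I|^{f(\varepsilon)}$. The best result is at least the expected value, which proves the second claim. □

## 5 Conclusion

We have shown that regionalized assortment planning with additive nonnegative gains, nested regions, and store-independent item sizes admits a randomized EPTAS and a deterministic PTAS. Thus, the depth of a retailer's organization does not limit the accuracy that can be reached in polynomial time. Crossing regions and store-dependent sizes do limit it, unless P = NP.

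Our function $f$ is doubly exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$, so Algorithm 1 is not intended for practical use. It remains open how far this dependence can be reduced, whether a deterministic EPTAS exists, and which ratio is best possible for two crossing hierarchies.
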